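# Removing residual spikes: comparison of two Gaussian populations with a common unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral comparisons of two large covariance matrices suffer from residual spikes, which are isolated eigenvalues that appear although the populations are equal. For two independent centred Gaussian data matrices $X,Y$ of the same size $m\times n$, we propose to use the complex symmetric matrix $(X+iY)(X+iY)^t/n$ instead. When $X$ and $Y$ have the same distribution, the argument of its largest eigenvalue is exactly uniform. This gives an exact test in every dimension, for every covariance matrix and every dependence between the observations.

Suppose further that $m=O(n)$ and that, outside $k=o(n)$ unknown directions, $X$ and $Y$ share an arbitrary covariance operator of bounded norm. Within these directions their covariance operators may differ and have norm of order $\theta$. We prove that beyond an explicit radius $r$ the eigenvalues are those of $\Sigma_X-\Sigma_Y$, up to an error $O_p(\theta\sqrt{(k+1)/n})$. No bias correction is needed, and no residual spike remains when this error tends to zero. For bounded separable backgrounds, no test detects all rank-one differences below $r/2$, and $r$ is the exact threshold for polynomial statistics of degree $o(n)$ whose mean is free of the background.

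**Keywords:** high dimension, equality of covariance matrices, residual spike, dependent data, non-Hermitian random matrix.

## 1. Introduction

Random matrix theory describes how the spectrum of an estimated covariance matrix is distorted when the number of variables $m$ is comparable to the number of observations $n$. See Bai and Silverstein (2010) and, for spike models, Benaych-Georges and Nadakuditi (2011). Undoing the distortion requires a model for the noise. In brain imaging or genetics, where each source of variation may have its own dependence between observations, such a model is seldom available.

The difficulty is acute when two populations are compared. Mariétan and Morgenthaler (2020a) observed that a spike shared by both populations does not cancel, but leaves residual spikes that look like true differences. They found the null distribution for one large spike on an identity background with rotationally invariant noise, and later treated finitely many spikes (2020b, 2020c). Eigenvalues in the resulting residual zone have to be disregarded. General backgrounds and nonseparable dependence lie outside that theory.

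This paper replaces their matrix by one in which the shared structure cancels. We observe one centred Gaussian data matrix from each population. The two matrices have the same size, and their dependence is common but unknown. We obtain three results.

1. A test of equality of the two distributions has exact level, with no condition on the dimension, the covariance or the dependence.
2. Suppose $m=O(n)$ and the populations differ in $o(n)$ directions, on a common background with bounded covariance operator. Outside an explicit disc, the spikes estimate the eigenvalues of $\Sigma_X-\Sigma_Y$ at the rate one would expect if these directions were known. For finitely many bounded spikes, the convergence extends to non-Gaussian linear processes.
3. Under a bounded, nondegenerate null covariance, the radius of the disc is exact. For bounded separable backgrounds, it is within a factor 2 of what any test can achieve, even one that knows the background.

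Several ingredients are old. Imaginary noise removes measurement error in Stefanski (1989). Rotations of Gaussian data underlie the tests of Pitman (1939) and Langsrud (2005). Tao (2013) showed that outliers of non-Hermitian matrices with independent entries are asymptotically unbiased. Chen, Cheng and Fan (2021) and Bao, Cheong, Lee and Li (2025) made statistical use of this phenomenon. The new step is to obtain it for a difference of covariance matrices, without replicates and without independence of rows, columns or entries.

Section 2 defines the statistic and gives the main theorem. Section 3 presents the results behind it and two complements. Section 4 compares the procedure with other tests. All proofs are in the supplement, which follows the references.

## 2. Test statistic

Let $X,Y\in\mathbb R^{m\times n}$ be independent matrices with centred, jointly Gaussian entries. Their **covariance operators** $\mathcal C_X,\mathcal C_Y$ are the $mn\times mn$ covariance matrices of all their entries. Put
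$$\Sigma_X=\tfrac1n\mathrm E[XX^t],\qquad \Sigma_Y=\tfrac1n\mathrm E[YY^t],\qquad \Delta=\Sigma_X-\Sigma_Y .$$
The null hypothesis is $H_0:\mathcal C_X=\mathcal C_Y$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The transpose $^t$ never includes complex conjugation.

**Definition 2.1.** The **complex covariance matrix** is
$$\hat\Delta=\tfrac1n(X+iY)(X+iY)^t=\tfrac1n(XX^t-YY^t)+\tfrac in(XY^t+YX^t).$$
Let $\hat\lambda_1$ be its eigenvalue of largest modulus, with ties broken uniformly at random. The **angle statistic** is
$$\hat p=\frac2\pi\arcsin\frac{|\operatorname{Im}\hat\lambda_1|}{|\hat\lambda_1|}.$$

The test rejects at level $\alpha$ when $\hat p\le\alpha$, that is, when $\hat\lambda_1$ is close to the real axis. The imaginary part of $\hat\Delta$ has mean zero. Its role is to cancel the distortion caused by the noise in the real part.

### 2.1. Null distribution

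**Theorem 2.1.** *Suppose $\mathcal C_X=\mathcal C_Y\ne0$. For all $m$, $n$ and real $\phi$, the matrices $e^{i\phi}\hat\Delta$ and $\hat\Delta$ have the same distribution, and $\hat p$ is uniform on $[0,1]$.*

There is thus no worst case to identify and no parameter to estimate. This theorem is elementary. The work lies in showing that the test has power and that the spikes can be interpreted.

### 2.2. Main theorem

**Assumption 2.1.** For a constant $K\ge1$ we have $m\le Kn$. There are an orthogonal projection $\Pi$ of rank $k\geq 0$ in $\mathbb R^m$ and a number $\theta\ge1$ such that:

- (A1) $(I-\Pi)X$ and $(I-\Pi)Y$ have the same covariance operator, of norm at most $K$;
- (A2) the covariance operators of $\Pi X$ and $\Pi Y$ have norm at most $K\theta$.

None of these quantities is known to the statistician. No relation between $\Pi X$ and $(I-\Pi)X$ is imposed. For a stationary series, the bound in (A1) holds when the spectral density matrix is bounded, but we need neither stationarity nor an ordering of the observations.

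The multiplicative spike model $X=P_X^{1/2}N_X$, $Y=P_Y^{1/2}N_Y$ is an example, provided $N_X$ and $N_Y$ have the same bounded covariance operator. Here $\Pi$ projects on the span of the spikes of $P_X$ and $P_Y$, and $\theta$ bounds their eigenvalues.

**Definition 2.2.** The **background** is $N=(I-\Pi)X$. Its **radius** is
$$r=\frac2n\max\Big\{\big\|\mathrm E[NBN^t]\big\|_F:\ B\in\mathbb R^{n\times n},\ \|B\|_F=1\Big\}.$$

Assumption 2.1 implies $r\le2K\sqrt{m/n}$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds. Fix $\varepsilon>0$ and unit vectors $a,b\in\mathbb R^m$. There is a constant $C=C(K,\varepsilon)$ with the following property. Let $x\ge1$ satisfy $k+x\le n/C$, put*
$$\omega=C\,\theta\sqrt{\frac{k+x}{n}},$$
*and let $\mathcal U$ be the union of the open discs of radius $\omega$ centred at the eigenvalues of $\Delta$. With probability at least $1-Ce^{-x}$:*

1. *Every eigenvalue of $\hat\Delta$ of modulus at least $r+\varepsilon$ lies in $\mathcal U$.*
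2. *Every connected component of $\mathcal U$ contained in $\{|z|>r+\varepsilon\}$ holds as many eigenvalues of $\hat\Delta$ as of $\Delta$, counted with algebraic multiplicity.*
3. *Let $\delta$ be a simple eigenvalue of $\Delta$ with unit eigenvector $u$. Suppose that for some $h\ge\omega$ we have $|\delta|\ge r+\varepsilon+h$, and all other eigenvalues of $\Delta$ are at distance at least $2h$ from $\delta$. Then $\hat\Delta$ has exactly one eigenvalue in $\{|z-\delta|<h\}$. Its eigenvector can be normalised by $\hat u^t\hat u=1$, and*
$$\big|(a^t\hat u)(\hat u^tb)-(a^tu)(u^tb)\big|\le\omega/h .$$

**Corollary 2.3.** *Suppose Assumption 2.1 holds, with $K$ and $\varepsilon$ fixed and $n\to\infty$.*

1. *(No residual spikes.) If $\Delta=0$ and $\theta^2(k+1)/n\to0$, then $\mathrm P(|\hat\lambda_1|\ge r+\varepsilon)\to0$.*
2. *(Power.) If $k$ is bounded, $\|\Delta\|\ge r+\varepsilon$ and $\theta/\sqrt n=o(\|\Delta\|)$, then $\hat p=O_p\big(\theta/(\sqrt n\,\|\Delta\|)\big)$. In particular, the test is consistent.*

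(Proofs in supplement B.1.)

**Special cases.** For a separable background $N=\Sigma^{1/2}GT^{1/2}$, with $G$ a standard Gaussian matrix,
$$r=2\|\Sigma\|_F\|T\|_F/n .$$
If $m/n\to c$, $k=o(n)$ and $\Sigma=I-\Pi$, independent observations give $r\to2\sqrt c$. Standardised AR(1) observations with parameter $\varphi$ give $r\to2\sqrt{c(1+\varphi^2)/(1-\varphi^2)}$. For independent entries with variances $v_{ij}$, we get $r=\frac2n\|(v_{ij})\|$.

### 2.3. Discussion

**Large common spikes.** Theorem 2.2 places no upper bound on $\theta$. Once $\theta$ is of order $\sqrt n$ or larger, eigenvalues of order $\theta/\sqrt n$ may leave the disc under $H_0$. This is the ordinary error in estimating a variance $\theta$ from $n$ observations. By Theorem 2.1 it does not affect the level.

**Eigenvectors.** Part 3 says that linear functionals of $\hat u$ carry no attenuation factor. It does not say that $\hat u$ converges in Euclidean norm, since the normalisation $\hat u^t\hat u=1$ allows $\|\hat u\|>1$.

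**Common dependence.** Mariétan and Morgenthaler allow two sample sizes and two noise spectra, so neither model contains the other. For stationary recordings of unequal length, one can truncate the longer one.

Some restriction on how the dependence may differ is unavoidable. Let $m=n\geq2$, let $G_1,G_2$ be independent standard Gaussian matrices, and put $P_u=I+\delta uu^t$ and $Y=\sqrt{1+\delta/n}\,G_2$. The choice $X=P_u^{1/2}G_1$ gives $\|\Delta\|=\delta(1-1/n)$, whereas $X=G_1P_u^{1/2}$ gives $\Delta=0$. When $u$ is uniform on the sphere, both versions of $X$ are invariant under left and right rotations, and their singular values have the same law. They therefore have the same distribution, however large $\delta$ is.

## 3. Further results

The main theorem follows from a resolvent estimate and a lemma of linear algebra. The proof of the estimate also leads to the exact radius and to non-Gaussian data.

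### 3.1. Resolvent of the error

Put $P=I+(\theta-1)\Pi$ and define the error matrix $W$ by
$$\hat\Delta=\Delta+P^{1/2}WP^{1/2}.$$
In general $\|W\|$ does not tend to zero. Seen from a small subspace and from outside the disc, however, $W$ behaves like the zero matrix.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $V$ be a deterministic real matrix with at most $2k+2$ orthonormal columns in $\mathbb R^m$. There is $C=C(K,\varepsilon)$ such that, for $x\geq1$ and $k+x\le n/C$, the following holds with probability at least $1-Ce^{-x}$ and with $\eta=C\sqrt{(k+x)/n}$:*
$$z-W\text{ is invertible and }\big\|z^2V^t(z-W)^{-1}V-zI\big\|\le\eta\quad\text{for all }|z|\ge r+\varepsilon.\tag{3.1}$$

(Proof in supplement B.2.)

### 3.2. Convergence of the spectral radius

The disc cannot be made smaller.

**Theorem 3.2.** *Suppose $m\le Kn$ and that $\mathcal C_X=\mathcal C_Y$ has all its eigenvalues in $[n^{-K},K]$. Compute $r$ with $\Pi=0$. Then $|\hat\lambda_1|-r\to0$ in probability as $n\to\infty$.*

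(Proof in supplement B.3.)

For square matrices with decaying correlations, Alt and Krüger (2021) identify the disc filled by the spectrum by proving a circular law. Our argument needs no decay of correlations and no estimate inside the spectrum.

### 3.3. Non-Gaussian data

**Theorem 3.3.** *Let $X=\sum_jX_j$ and $Y=\sum_jY_j$ be finite sums of centred random matrices, all independent and not necessarily Gaussian. Suppose Assumption 2.1 holds with $K,k,\theta$ fixed, and that*
$$\mathrm E\max_j\big(\|X_j\|^2+\|Y_j\|^2\big)=O(n^{1-\beta})$$
*for some $\beta\in(0,1)$. For all fixed $\varepsilon,\omega>0$, the three conclusions of Theorem 2.2 hold with probability tending to one.*

(Proof in supplement B.4.)

**Remark 3.1.** This covers linear processes $X=\sum_j\xi_jA_j$, with deterministic $A_j$ and independent standardised innovations having a bounded moment of order $p>4$. Indeed $\|A_j\|_F^2\le\|\mathcal C_X\|$ and $\sum_j\|A_j\|_F^2\le mn\|\mathcal C_X\|$, so
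$$\mathrm E\max_j\|\xi_jA_j\|^2\le\Big(\sum_j\mathrm E|\xi_j|^p\|A_j\|_F^p\Big)^{2/p}=O(n^{4/p}).$$
The innovation laws may differ between the populations. We make no claim about the level of $\hat p$ for non-Gaussian data.

### 3.4. The spikes as a function of the resolvent

**Lemma 3.1.** *Suppose the range of $V$ contains $a$, $b$ and the ranges of $\Pi$ and $\Delta$. If (3.1) holds with $0<\eta\le\varepsilon/2$, then the three conclusions of Theorem 2.2 hold for every $\omega\ge4\theta\eta$.*

(Proof in supplement B.5.)

## 4. Comparison with existing tests

Methods based on the Fisher matrix also eliminate a general common covariance (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017). They assume independent observations and an invertible covariance estimate. The tests of Li and Chen (2012), Lam, Dörnemann and Dette (2025) and Xu, Wen and Feng (2026) have asymptotic level, again for independent observations. Contrastive principal component analysis (Abid et al., 2018) diagonalises a weighted version of $\operatorname{Re}\hat\Delta$, and so forgoes the cancellation.

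The closest spectral result is that of Bao, Cheong, Lee and Li (2025). They study $H_1H_2^t$ for two independent measurements of the same signal of fixed rank. Their noise has independent entries up to a multiplicative perturbation of fixed rank. For independent entries, our radius and our error $\theta/\sqrt n$ have the same form as theirs. Theorem 2.2 needs no repeated signal, and allows any correlation pattern of bounded norm and any rank $o(n)$.

We now ask what this robustness costs. Call a real polynomial $F(X,Y)$ **background-free** if its expectation, over all Gaussian models of Section 2, depends only on $\mathcal C_X-\mathcal C_Y$.

Let $N_1,N_2$ be independent copies of $\Sigma^{1/2}GT^{1/2}$, where $\Sigma,T$ are positive definite with norms at most $K$. Assume $\operatorname{Tr}T=n$, $m\le Kn$ and $r=2\|\Sigma\|_F\|T\|_F/n\ge1/K$. We test $(X,Y)=(N_1,N_2)$ against
$$X=N_1+\sqrt\delta\,uf^t,\qquad Y=N_2,\tag{4.1}$$
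where $u$ is an unknown unit vector and $f$ is an independent centred Gaussian vector with covariance $nT^2/\|T\|_F^2$. Then $\Delta=\delta uu^t$. Subscripts $0$ and $u$ refer to the two hypotheses.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$. In parts 2 and 3, consider the problem (4.1) as $n\to\infty$.*

1. *$F$ is background-free if and only if its average over $(\pm X,\pm Y)$ equals $\operatorname{Re}q(X+iY)$ for an even real polynomial $q$.*
2. *If $\delta\le\gamma r/2$, every sequence of tests with level tending to zero has worst-case power over $u$ tending to zero, even when $\Sigma$ and $T$ are known.*
3. *If $\delta\le\gamma r$ and $F$ is background-free of degree $o(n)$, then for large $n$ there is a $u$ with*
$$\mathrm E_uF-\mathrm E_0F\le\sqrt{2\operatorname{Var}_0(F)/(1-\gamma)}.$$
*If $\delta\ge r/\gamma$, the background-free statistic $F=\operatorname{Re}\operatorname{Tr}\hat\Delta^{\lceil\log n\rceil}$ satisfies $(\mathrm E_uF-\mathrm E_0F)/\sqrt{\operatorname{Var}_0F}\to\infty$, uniformly in $u$.*

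Thus the complex sample is forced by the requirement that the background cancel in expectation, and $r$ is the exact threshold under that requirement.

The same matrix also detects differences spread over many small eigenvalues.

**Proposition 4.2.** *Let $\hat p_2=|\arg\operatorname{Tr}\hat\Delta^2|/\pi$, with the argument in $(-\pi,\pi]$. If $\mathcal C_X=\mathcal C_Y\neq0$, then $\hat p_2$ is uniform on $[0,1]$. If $m\le Kn$, $\|\mathcal C_X\|,\|\mathcal C_Y\|\le K$ and $\|\Delta\|_F\to\infty$, then $\hat p_2\to0$ in probability.*

(Proofs in supplement B.6.)

### 4.1. Conclusion

For two Gaussian samples of equal size with a common dependence, residual spikes need not be calibrated. The angle of one complex eigenvalue gives an exact test. On a bounded background, the spikes outside the disc estimate the true differences directly. We have not closed the gap between $r/2$ and $r$ for unrestricted tests. The level for non-Gaussian data and the power on long-memory backgrounds also remain open.

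# Supplement

## A. Notation, definitions and tools

The letter $C$ denotes constants that depend only on $K$ and $\varepsilon$ and may change from line to line. For matrices, $O(\cdot)$ refers to the operator norm, $\|\cdot\|_1$ is the nuclear norm, and $s_{\min}$ is the smallest singular value. We use Gaussian integration by parts, the Gaussian Poincaré inequality and Gaussian concentration for Lipschitz functions.

### A.1. Two quoted theorems

Let $M=A_0+\sum_\alpha g_\alpha A_\alpha$, with self-adjoint $d\times d$ coefficients and independent standard normal $g_\alpha$. Put
$$\sigma^2=\Big\|\sum_\alpha A_\alpha^2\Big\|,\qquad v^2=\sup_{\|B\|_F\le1}\sum_\alpha|\operatorname{Tr}A_\alpha B|^2 .$$
Let $\ell_\alpha$ be the creation operators on the full Fock space, so that $\ell_\alpha^*\ell_\beta=\mathbf 1_{\alpha=\beta}$. The operators $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family. Set $M_{\rm free}=A_0\otimes1+\sum_\alpha A_\alpha\otimes(\ell_\alpha+\ell_\alpha^*)$. Below, $C_0$ is universal, and the parameter $\sigma_*$ of the two sources has been bounded by $v$.

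**(T1)** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.1.) For $y\geq0$, with probability at least $1-e^{-y^2}$, every eigenvalue of $M$ is within $C_0\big(\sqrt{v\sigma}(\log d)^{3/4}+vy\big)$ of the spectrum of $M_{\rm free}$.

**(T2)** (Brailovskaya and van Handel, 2024, Section 2.2.1, unbounded case.) Let $M'=A_0+\sum_jM_j$, with independent centred self-adjoint summands, have the same entry covariances as $M$. Put $\bar R^2=\mathrm E\max_j\|M_j\|^2$, and let $y\ge0$ and $R\ge\sqrt{\bar R\sigma}+\sqrt2\bar R$. Consider the event that $\max_j\|M_j\|\le R$ and that the Hausdorff distance between the spectra of $M$ and $M'$ exceeds
$$C_0\big(v\sqrt y+R^{1/3}\sigma^{2/3}y^{2/3}+Ry\big).$$
This event has probability at most $de^{-y}$.

For a non-Hermitian $L$ we apply these results to the dilation $\begin{pmatrix}0&L\\L^*&0\end{pmatrix}$, whose spectrum is at distance $\|L^{-1}\|^{-1}$ from zero. Han (2024) uses these theorems in a similar way for band matrices. The linearisation and the integration by parts below follow Haagerup and Thorbjørnsen (2005). The use of Fock space is in the spirit of Lehner (1999).

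### A.2. Linearisation

Suppose $m\le Kn$ and $\|\mathcal C_X\|,\|\mathcal C_Y\|\le C$. Write
$$Z=\frac{X+iY}{\sqrt n}=\sum_\alpha g_\alpha Z_\alpha,\qquad H=\begin{pmatrix}0&Z\\Z^t&0\end{pmatrix}=\sum_\alpha g_\alpha H_\alpha .$$
There are at most $2mn$ terms. Each $Z_\alpha$ is real or purely imaginary, so $H_\alpha^*=\pm H_\alpha$. The bound on the covariance operators and its dual form read
$$\sum_\alpha|\operatorname{Tr}H_\alpha B|^2\le\frac Cn\|B\|_F^2,\qquad\Big\|\sum_\alpha y_\alpha H_\alpha\Big\|_F^2\le\frac Cn\sum_\alpha|y_\alpha|^2.\tag{A.1}$$
Define
$$\mathcal S(B)=\sum_\alpha H_\alpha BH_\alpha^*=\sum_\alpha H_\alpha^*BH_\alpha,\qquad\mathcal D(B)=\sum_\alpha H_\alpha BH_\alpha .$$
The map $\mathcal S$ is completely positive, and self-adjoint for the Frobenius inner product. On block-diagonal matrices,
$$\mathcal S(A\oplus B)=\tfrac1n\mathrm E[XBX^t+YBY^t]\ \oplus\ \tfrac1n\mathrm E[X^tAX+Y^tAY].$$
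The same formula with minus signs gives $\mathcal D(A\oplus B)=\mathcal D_1(B)\oplus\mathcal D_2(A)$. In particular $\mathcal D_1(I)=\Delta$.

Applying Cauchy–Schwarz and (A.1) to matrices of rank one, and then summing, gives
$$\|\mathcal S(B)\|+\|\mathcal D(B)\|\le\frac Cn\|B\|_1\le\frac C{\sqrt n}\|B\|_F\le C\|B\|.\tag{A.2}$$
Thus the dilation of $H$ has $\sigma\le C$ and $v\le C/\sqrt n$. Its free model has norm at most $2\sigma$, so (T1) gives
$$\mathrm P\big(\|H\|>C+Cy/\sqrt n\big)\le e^{-y^2}.\tag{A.3}$$

**Lemma A.1.** *Let $M$ be a random matrix of size $m+n$ such that $\operatorname{Var}(\operatorname{Tr}AM)\le\kappa^2\|A\|_F^2/n$ for every deterministic $A$. For $\mathcal T\in\{\mathcal S,\mathcal D\}$ and every deterministic unit vector $y$,*
$$\mathrm E\|y^*\mathcal T(M-\mathrm EM)\|^2\le C\kappa^2/n^2 .$$

*Proof.* We have $y^*\mathcal T(M)e_j=\operatorname{Tr}A_jM$ with $A_j=\sum_\alpha\pm H_\alpha e_jy^*H_\alpha$. Both parts of (A.1) give
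$$\sum_j\|A_j\|_F^2=\sum_p\Big\|\sum_\alpha\pm(y^*H_\alpha e_p)H_\alpha\Big\|_F^2\le\frac Cn\sum_p\sum_\alpha|y^*H_\alpha e_p|^2\le\frac Cn .$$
Summing the variances over $j$ finishes the proof. ∎

## B. Theorems and proofs

### B.1. Null distribution and main theorem

*Proof of Theorem 2.1.* Under $H_0$, the pair $(X\cos\phi-Y\sin\phi,\ X\sin\phi+Y\cos\phi)$ is Gaussian with the same covariance as $(X,Y)$. Hence $e^{i\phi}Z$ has the law of $Z$, and $e^{2i\phi}\hat\Delta$ has the law of $\hat\Delta$.

The trace of $\hat\Delta$ is a polynomial in $g$. It is positive when $Y=0\ne X$, so it is almost surely nonzero. Therefore $\hat\lambda_1$ is almost surely nonzero and has a rotation-invariant law. Its argument is uniform, and so is $\hat p$. ∎

*Proof of Theorem 2.2.* By (A1), $(I-\Pi)\Delta(I-\Pi)=0$. The range of $\Delta$ therefore lies in the sum of the ranges of $\Pi$ and $\Delta\Pi$, which has dimension at most $2k$. Let the columns of $V$ span this sum together with $a$ and $b$. Theorem 3.1 gives (3.1), and $\eta\le\varepsilon/2$ once $(k+x)/n$ is small enough. Lemma 3.1 then applies. ∎

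*Proof of Corollary 2.3.* For part 1, let $x\to\infty$ so slowly that $\omega\to0$, and use conclusion 1.

For part 2, apply the theorem with $\varepsilon/2$ and a fixed $x$. Since $\Delta$ has at most $2k+1$ distinct eigenvalues, every component of $\mathcal U$ has diameter at most $(4k+2)\omega=o(\|\Delta\|)$. The component around an eigenvalue of modulus $\|\Delta\|$ thus lies in $\{|z|>r+\varepsilon/2\}$ for large $n$. Conclusion 2 gives $|\hat\lambda_1|\ge(1-o(1))\|\Delta\|$, and conclusion 1 gives $|\operatorname{Im}\hat\lambda_1|\le\omega$. Hence $\hat p\le2\omega/\|\Delta\|$ with probability at least $1-Ce^{-x}$. ∎

### B.2. Resolvent of the error

*Proof of Theorem 3.1.* Replace $X,Y$ by $P^{-1/2}X,P^{-1/2}Y$. This changes neither the background nor $r$. The new covariance operators are positive semidefinite with two diagonal blocks of norm at most $K$, so their norms are at most $2K$. With $\Delta$ now denoting the difference for the new data, $W=ZZ^t-\Delta$, and A.2 applies. We may assume that $(k+1)/n$ is as small as needed in terms of $K$ and $\varepsilon$.

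**The covariance maps.** By (A1), $\mathcal D_2$ vanishes on $(I-\Pi)A(I-\Pi)$. This matrix differs from $A$ by at most $2k\|A\|$ in nuclear norm. So (A.2) gives
$$\|\mathcal D_2(A)\|\le C\frac kn\|A\|.\tag{B.1}$$

On block-diagonal matrices, $\mathcal S$ is self-adjoint and exchanges the two blocks. Its norm with respect to $\|\cdot\|_F$ is therefore that of the map $B\mapsto\frac1n\mathrm E[XBX^t+YBY^t]$. Compressing the output by $I-\Pi$ gives the map $B\mapsto\frac2n\mathrm E[NBN^t]$, whose norm is $r$. The part removed by the compression has rank at most $2k$ and, by (A.2), operator norm at most $C\|B\|_F/\sqrt n$.

Hence $\mathcal S$ has norm at most $r+C\sqrt{k/n}\le r+\varepsilon/4$ on block-diagonal matrices. Using (A.2) for the last application of $\mathcal S$, we get for $j\geq1$
$$\|\mathcal S^j(I)\|\le\frac C{\sqrt n}\|\mathcal S^{j-1}(I)\|_F\le C(r+\varepsilon/4)^j.\tag{B.2}$$

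**Invertibility.** Put $\rho=r+\varepsilon/2$. For complex $w$ with $|w|^2\ge\rho$, let
$$L(w)=J-H,\qquad J=(wI_m+w^{-1}\Delta)\oplus wI_n .$$
By the Schur complement formula, $L(w)$ is invertible exactly when $w^2-W$ is. The upper left block of its inverse is then $w(w^2-W)^{-1}$.

The free model of $H$ is $H_++H_-$, where $H_+=\sum_\alpha H_\alpha\otimes\ell_\alpha$ and $H_-=\sum_\alpha H_\alpha\otimes\ell_\alpha^*$. The relations $\ell_\alpha^*\ell_\beta=\mathbf 1_{\alpha=\beta}$ give
$$H_-H_+=\mathcal D(I)\otimes1,\qquad(H_+^j)^*H_+^j=H_-^j(H_-^j)^*=\mathcal S^j(I)\otimes1 .$$
Since $\mathcal D(I)=\Delta\oplus\mathcal D_2(I)$, the first identity yields the factorisation
$$L(w)_{\rm free}=w^{-1}(w-H_-)(w-H_+)-w^{-1}\big(0\oplus\mathcal D_2(I)\big)\otimes1.\tag{B.3}$$
By the second identity and (B.2), the Neumann series of $(w-H_\pm)^{-1}$ converge and have norm at most $C/|w|$. The last term of (B.3) is $O(k/n)$ by (B.1). Hence $\|L(w)_{\rm free}^{-1}\|\le C$.

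Apply (T1) with $y$ a small multiple of $\sqrt n$. For each $w$, it gives $s_{\min}(L(w))\ge1/C$ with probability at least $1-e^{-n/C}$. Large values of $|w|$ are handled by (A.3). The remaining annulus is handled by a net of bounded size, since $L(w)$ is $C$-Lipschitz in $w$. Thus, for some $C_1=C_1(K,\varepsilon)$, the event
$$\Omega=\{\psi\ge1/C_1\},\qquad\psi=\inf_{|w|^2\ge\rho}s_{\min}(L(w)),$$
has probability at least $1-Ce^{-n/C}$.

**Expectation.** Let $\chi=\min\{1,(2C_1\psi-1)_+\}$. This cutoff equals 1 on $\Omega$, vanishes when $\psi\le1/(2C_1)$, and is $C/\sqrt n$-Lipschitz in $g$ by (A.1).

Fix $|w|^2=\rho$ and put $G=\chi L(w)^{-1}$, with $G=0$ where $\chi=0$. Then $\|G\|\le C$, and $G$ is $C/\sqrt n$-Lipschitz in operator norm. Almost everywhere on $\Omega$ we have $\partial_\alpha G=GH_\alpha G$. Off $\Omega$ the derivatives are bounded, so their total contribution to the expectations below is exponentially small in $n$.

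Integrating by parts in the identity $JG-HG=\chi I$ gives
$$J\,\mathrm EG-\mathrm E[\mathcal D(G)G]=I+O(e^{-n/C}).$$
By (A.1), $\sum_\alpha|\operatorname{Tr}AGH_\alpha G|^2\le C\|A\|_F^2/n$. The Poincaré inequality therefore shows that Lemma A.1 applies to $G$ with $\kappa=C$. It follows that $\mathrm E[\mathcal D(G-\mathrm EG)G]=O(1/n)$, and so
$$\big(J-\mathcal D(\mathrm EG)\big)\mathrm EG=I+O(1/n).$$

Replacing $g$ by $-g$ conjugates $L(w)$ by $I_m\oplus(-I_n)$ and preserves $\chi$. Hence $\mathrm EG=G_1\oplus G_2$ is block-diagonal, and the last equation splits into
$$\big(w-\mathcal D_2(G_1)\big)G_2=I+O(1/n),\qquad\big(w-\mathcal D_1(G_2-w^{-1}I)\big)G_1=I+O(1/n).$$
The first equation and (B.1) give $G_2=w^{-1}I+O((k+1)/n)$. The second equation and (A.2) then give
$$G_1=w^{-1}I+O\big((k+1)/n\big).\tag{B.4}$$

**Concentration.** Let $G_{11}$ be the upper left block of $G$. For real unit vectors $y,y'$, the variable $y^tG_{11}y'$ is $C/\sqrt n$-Lipschitz, and hence sub-Gaussian at that scale. Take a $1/4$-net of the unit sphere in the range of $V$, with at most $9^{2k+2}$ points. Treating real and imaginary parts separately and using (B.4), we get
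$$\mathrm E\|V^tG_{11}V-w^{-1}I\|\le C\sqrt{(k+1)/n}.$$

Let $\Phi$ be the average of $\|V^tG_{11}V-w^{-1}I\|$ over the circle $|w|^2=\rho$. It is $C/\sqrt n$-Lipschitz, so $\Phi\le C\sqrt{(k+x)/n}$ with probability at least $1-e^{-x}$.

On $\Omega$, the function $z^2V^t(z-W)^{-1}V-zI$ is analytic on $\{|z|\ge\rho\}$, including at infinity. At the boundary point $z=w^2$ it equals $w^3(V^tG_{11}V-w^{-1}I)$. The Poisson formula bounds its norm by $C\Phi$ on $\{|z|\ge r+\varepsilon\}$, which is (3.1). ∎

### B.3. Convergence of the spectral radius

*Proof of Theorem 3.2.* The upper bound is Corollary 2.3. For the lower bound we may pass to a subsequence and assume $r\ge r_0>0$. Fix $D\ge1$, and put $j=\lceil D\log n\rceil$ and $\varepsilon=r_0/(8D)$. Take $\rho,\psi,\chi,\Omega$ from B.2. For large $n$ we have $(\rho/r)^{2j}\le n^{1/4}$.

Here $\mathcal D=0$ and $L(w)=w-H$, so $\chi$ is invariant under $H\mapsto e^{i\phi}H$. Wherever $\psi\ge1/(2C_1)$, Cauchy's formula gives
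$$\|H^l\|\le C\rho^{l/2}\quad\text{for all }l\ge0.\tag{B.5}$$

**High powers of $H$ are large.** Let $A_l=\mathrm E[\chi H^l(H^*)^l]$ for $0\le l\le2j$. For $l\geq1$, integrate by parts in the first factor $H$. Derivatives of the other factors $H$ produce $\mathcal D$, which vanishes. Up to an exponentially small error,
$$A_l=\sum_{p=0}^{l-1}\mathrm E\big[\mathcal S(M_p)\,\chi(H^*)^{l-1-p}\big],\qquad M_p=\chi H^{l-1}(H^*)^p .$$
By (A.1), (B.5) and the Poincaré inequality, Lemma A.1 applies to $M_p$ with $\kappa=Cl\rho^{(l-1+p)/2}$. Rotation invariance gives $\mathrm EM_p=0$ unless $p=l-1$. Therefore
$$A_l=\mathcal S(A_{l-1})+O(l^2\rho^l/n).$$

Complete positivity gives $\|\mathcal S^p(B)\|\le\|\mathcal S^p(I)\|\,\|B\|$. Iterating the recursion with (B.2), we obtain $A_l=\mathcal S^l(I)+O(l^3\rho^l/n)$. Since $k=0$, the self-adjoint map $\mathcal S$ has norm exactly $r$ on block-diagonal matrices. It thus has an eigenvalue $\pm r$, and the same inequality gives $\|\mathcal S^l(I)\|\ge r^l$.

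Take $l=2j-1$. For large $n$ there is a unit vector $y$ with $\mathrm E[\chi\|y^*H^l\|^2]\ge r^l/2$. The variable in this expectation has Lipschitz constant at most $Cl\rho^l/\sqrt n=o(r^l)$. So, with probability tending to one,
$$\|H^{2j-1}\|\ge\tfrac12r^{j-1/2}.\tag{B.6}$$

**A high trace is not too small.** Let $\nu=n^{-K-5}$. The lower bound on the covariance lets us write $Z=Z'+\nu U$, where $U$ is independent of $Z'$ and the real and imaginary parts of its entries are independent standard normals. Let $H'$ correspond to $Z'$.

With probability tending to one, $\Omega$, (B.6) and $\|U\|_F\le Cn$ all hold. Then $\psi\ge1/(2C_1)$ on the whole segment from $Z'$ to $Z$, so (B.5) holds there. A telescoping sum gives
$$\|H'^{\,2j-1}\|\ge\tfrac12r^{j-1/2}-Cj\rho^j\nu n\ge\tfrac13r^{j-1/2}.\tag{B.7}$$
Taylor's formula gives
$$\operatorname{Tr}H^{2j}=\operatorname{Tr}H'^{\,2j}+4j\nu\operatorname{Tr}(B^tU)+O(j^2\rho^j\nu^2n^2),\qquad B=(Z'Z'^{\,t})^{j-1}Z'.$$
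The remainder is $o(\nu r^j/n)$, and $\|B\|_F\ge\|B\|=\|H'^{\,2j-1}\|$.

The lower bound in (B.7) concerns $Z'$ only. Conditionally on any $Z'$ satisfying it, the linear term is a circular complex normal variable with standard deviation at least $\nu r^j/C$. The sum of the first two terms therefore has modulus at least $\nu r^j/n$, except with conditional probability $O(n^{-2})$. Consequently, with probability tending to one,
$$2m|\hat\lambda_1|^j\ge2|\operatorname{Tr}\hat\Delta^j|=|\operatorname{Tr}H^{2j}|\ge\frac{\nu r^j}{2n}.$$
This gives $|\hat\lambda_1|\ge r\,n^{-(K+8)/j}\ge r\,e^{-(K+8)/D}$. Since $D$ is arbitrary, the theorem follows. ∎

### B.4. Non-Gaussian data

*Proof of Theorem 3.3.* Reduce the data by $P^{-1/2}$ as in B.2. By Lemma 3.1, it suffices to prove (3.1) for each fixed $\eta>0$, with probability tending to one.

Compare $H$ with the Gaussian matrix having the same covariances. In (T2) we have $\bar R=O(n^{-\beta/2})$. Choose $R$ to be a large multiple of $n^{-\beta/4}$, and $y=2\log d$. By Markov's inequality, all summands have norm at most $R$ with probability tending to one. Hence the Hausdorff distance in (T2) tends to zero in probability, uniformly in the deterministic part $A_0$.

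It follows that a bound of constant order on a norm or a smallest singular value transfers from the Gaussian model. By a finite net, it transfers simultaneously for any bounded family of deterministic parts that depends in a Lipschitz way on one complex parameter. In particular, $\|H\|\le C$ and $\|L(w)^{-1}\|\le C$ for all $|w|^2\ge\rho$, with probability tending to one.

Now fix $|w|^2=r+\varepsilon$ and $\eta'>0$. Let $y_1,y_2$ be columns of $V$, padded with zeros, and consider the bordered matrix
$$L_\zeta=\begin{pmatrix}L(w)&y_2\\y_1^t&\zeta\end{pmatrix}.$$
Its Schur complement is $\zeta-y_1^tL(w)^{-1}y_2$. In the Gaussian model, Theorem 3.1 gives $y_1^tL(w)^{-1}y_2-y_1^ty_2/w\to0$ in probability. So, for any fixed $C'$, $s_{\min}(L_\zeta)$ is bounded away from zero on the annulus
$$\eta'\le|\zeta-y_1^ty_2/w|\le C'.$$
This bound transfers to the non-Gaussian model. There, $L_\zeta$ is singular at $\zeta=y_1^tL(w)^{-1}y_2$, and this value is bounded. Taking $C'$ large, we conclude that it lies within $\eta'$ of $y_1^ty_2/w$.

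The number of columns of $V$ is bounded, so the norm in (3.1) tends to zero in probability at each point of the circle $|z|=r+\varepsilon$. The resolvent bound and a finite net make this uniform on the circle. The maximum principle extends it to the exterior. ∎

### B.5. The spikes as a function of the resolvent

*Proof of Lemma 3.1.* Write matrices in blocks with respect to the range of $V$ and its orthogonal complement. Then $\Delta=\Delta_1\oplus0$ and $P=P_1\oplus I$, with $\|P_1\|\le\theta$.

Let $|z|\ge r+\varepsilon$. By (3.1), $V^t(z-W)^{-1}V=z^{-1}(I+\Xi_0/z)$ with $\|\Xi_0\|\le\eta\le|z|/2$. This matrix is invertible, and its inverse is $z-\Xi(z)$, where
$$\Xi=\Xi_0(I+\Xi_0/z)^{-1},\qquad\|\Xi\|\le2\eta .$$
Jacobi's identity gives $\det(z-W_{22})=\det(z-W)\det\big(V^t(z-W)^{-1}V\big)\ne0$. The Schur complement formula then shows that $\Xi=W_{11}+W_{12}(z-W_{22})^{-1}W_{21}$.

Put $\Psi(z)=P_1^{1/2}\Xi(z)P_1^{1/2}$. This function is analytic, and $\|\Psi\|\le\omega/2$. Since $\hat\Delta_{22}=W_{22}$, the Schur complement formula for $\hat\Delta$ gives
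$$\det(z-\hat\Delta)=\det(z-W_{22})\det\big(z-\Delta_1-\Psi(z)\big),$$
and, away from the eigenvalues of $\hat\Delta$,
$$V^t(z-\hat\Delta)^{-1}V=\big(z-\Delta_1-\Psi(z)\big)^{-1}.$$

As $\Delta_1$ is real symmetric, $z-\Delta_1-s\Psi(z)$ is invertible for all $s\in[0,1]$ whenever $z\notin\mathcal U$. Taking $s=1$ proves conclusion 1. By the argument principle, the number of zeros of its determinant in a component of $\mathcal U$ outside the disc does not depend on $s$. This proves conclusion 2.

For conclusion 3, the same argument on the circle $|z-\delta|=h$ shows that it encloses one simple eigenvalue of $\hat\Delta$. Since $\hat\Delta^t=\hat\Delta$, the left eigenvector is $\hat u^t$. Simplicity gives $\hat u^t\hat u\ne0$, and after normalisation the spectral projection is $\hat u\hat u^t$. On the circle,
$$\big\|(z-\Delta_1-\Psi)^{-1}-(z-\Delta_1)^{-1}\big\|\le\omega/h^2 .$$
Integrating around it gives $\|V^t(\hat u\hat u^t-uu^t)V\|\le\omega/h$. ∎

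### B.6. Comparison with other tests

*Proof of Theorem 4.1.* The lower bounds use the truncated second moment method (see Perry et al., 2018) and its polynomial version (see Kunisky, Wein and Bandeira, 2019).

**Part 1.** The products of pairs of entries of $X+iY$ have expectations given by $\mathcal C_X-\mathcal C_Y$. By Wick's formula, $\mathrm E\,q(X+iY)$ depends only on this difference. Averaging over signs does not change expectations, so the condition is sufficient.

Conversely, let $F_0$ be the sign average of a background-free $F$. Put $q=F_0(\cdot,0)$ and $F_1=F_0-\operatorname{Re}q(X+iY)$. Then $F_1$ is background-free, is even in each argument, and vanishes at $Y=0$. Its expectation is thus zero whenever $\mathcal C_X\succeq\mathcal C_Y$. This expectation is a polynomial in $(\mathcal C_X,\mathcal C_Y)$, so it vanishes identically.

Now take $X=sg_1A$ and $Y=s'g_2B$, with fixed matrices $A,B$ and independent standard normal scalars $g_1,g_2$. Comparing powers of $s$ and $s'$ shows that every bihomogeneous part of $F_1$ vanishes at $(A,B)$. Hence $F_1=0$.

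**An overlap computation.** Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_p$. Draw $u_p=\pm\lambda_p/\|\Sigma\|_F$ with independent symmetric signs. Write $f=\sqrt n\,Tg/\|T\|_F$ with $g$ standard normal, and put $S=\sqrt\delta\,uf^t$. For an independent copy $S'$,
$$Q:=\operatorname{Tr}(S^t\Sigma^{-1}S'T^{-1})=\frac{2\delta}r\,\xi\,\frac{g^tTg'}{\|T\|_F},$$
where $\xi$ is a Rademacher sum of variance one, independent of $g,g'$.

Given $g$, the last factor is centred normal with variance $\tau=\|Tg\|^2/\|T\|_F^2$. We have $\mathrm E\xi^{2j}\le(2j-1)!!$ and $((2j-1)!!)^2\le(2j)!$. So the odd conditional moments of $Q$ vanish, and
$$\frac{\mathrm E[Q^{2j}\mid g]}{(2j)!}\le\Big(\frac{4\delta^2\tau}{r^2}\Big)^j.\tag{B.8}$$
Since $\|T\|_F^2\ge n$, integration by parts gives $\mathrm E\tau^j\le(1+2(j-1)K^2/n)\,\mathrm E\tau^{j-1}$. Together with $\mathrm E\tau=1$, this shows that $\tau\to1$ in probability and that $\mathrm E\tau^j\le(1+2jK^2/n)^j$.

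**Part 2.** Average over $S$ the likelihood ratio of $N_1+S$ with respect to $N_1$, keeping only the event $\tau\le1/\gamma$. Call the result $\Lambda$. By (B.8),
$$\mathrm E_0\Lambda^2\le\mathrm E\big[\mathbf 1_{\tau\le1/\gamma}\,e^Q\big]\le\frac1{1-\gamma}.$$
By Cauchy–Schwarz, a test of level $\alpha$ has average power at most $\sqrt{\alpha/(1-\gamma)}+\mathrm P(\tau>1/\gamma)$. This tends to zero when $\alpha\to0$ and $n\to\infty$.

**Part 3.** By part 1, the average over $u$ of $\mathrm E_uF-\mathrm E_0F$ is $\mathrm Eq(S)-q(0)$. Expand $q$ in monomials of the whitened matrix $\tilde S=\Sigma^{-1/2}ST^{-1/2}$, writing $q(S)=\sum_\mu q_\mu\tilde S^\mu$. Monomials in independent circular normal variables are orthogonal, so
$$\sum_{\mu\ne0}q_\mu^2\,2^{|\mu|}\mu!=\mathrm E_0|q(X+iY)-q(0)|^2=2\operatorname{Var}_0F_0\le2\operatorname{Var}_0F .$$
Cauchy–Schwarz and the multinomial formula give
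$$\big(\mathrm Eq(S)-q(0)\big)^2\le2\operatorname{Var}_0F\sum_{|\mu|\le\deg F}\frac{(\mathrm E\tilde S^\mu)^2}{2^{|\mu|}\mu!}=2\operatorname{Var}_0F\sum_{l\le\deg F}\frac{\mathrm E(Q/2)^l}{l!}.$$
If $\delta\le\gamma r$, then (B.8) bounds the last sum by $\sum_{2j\le\deg F}\gamma^{2j}(1+2jK^2/n)^j$. Since $\deg F=o(n)$, this is at most $1/(1-\gamma)$ for large $n$. Some $u$ does no better than the average, which proves the first claim.

Now let $\delta\ge r/\gamma$, $j=\lceil\log n\rceil$ and $F=\operatorname{Re}\operatorname{Tr}\hat\Delta^j$. Part 1 and Jensen's inequality give
$$\mathrm E_uF-\mathrm E_0F=\delta^j\,\mathrm E(\|f\|^2/n)^j\ge\delta^j .$$
Take $\varepsilon=(1/\gamma-1)/K$, so that $\rho/\delta\le(1+\gamma)/2$. Under the null hypothesis, (B.5) holds on $\Omega$, and by (A.3) the complement of $\Omega$ contributes an exponentially small amount. The Poincaré inequality and (A.1) yield
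$$\operatorname{Var}_0F\le Cj^2\,\mathrm E_0\|H^{2j-1}\|^2\le Cj^2\rho^{2j}=o(\delta^{2j}).\qquad∎$$

*Proof of Proposition 4.2.* Uniformity follows exactly as in Theorem 2.1. For consistency, let $\Gamma=\mathcal C_X-\mathcal C_Y$. The three Wick pairings give
$$\mathrm E\operatorname{Tr}\hat\Delta^2=\|\Delta\|_F^2+\|\mathcal D_2(I)\|_F^2+\frac1{n^2}\sum_{p,p',s,s'}\Gamma_{ps,p's'}\,\Gamma_{p's,ps'} .$$
The last term has modulus at most $\|\Gamma\|_F^2/n^2\le K^3$. So the mean is real and tends to $+\infty$. By the Poincaré inequality, (A.1) and (A.3), the variance of $\operatorname{Tr}\hat\Delta^2=\frac12\operatorname{Tr}H^4$ is at most $C\,\mathrm E\|H\|^6\le C$. The argument of $\operatorname{Tr}\hat\Delta^2$ therefore tends to zero in probability. ∎
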